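# The Limits of Estimating Branch-and-Bound Tree Size on Random Packing Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately the size of a Branch-and-Bound (B&B) tree can be estimated in polynomial time on a family of random integer programs. The instances are binary packing programs with a fixed number of constraints and random capacities, whose profits follow the weights up to a small, randomly drawn noise level. They are solved by best-bound search with any polynomial-time branching rule that ignores the search history and the noise level. The resulting trees have superpolynomial size.

We first prove that, given the optimal value, the tree size can be estimated within a factor $1+o(1)$ with high probability. Second, we consider estimators that are not given the optimal value, and measure the geometric mean of their error factors, capped at a quasi-polynomial level. If random subset sum is hard, the best attainable value tends to a constant $\mathcal E^*\approx2.633$, for every number of constraints and every such rule. We give an estimator that attains it. Finally, without any hardness assumption, we prove an exponential limit law for the best-bound tree size on random knapsack instances with random capacity.

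## 1 Introduction

Users of Branch-and-Bound (B&B) solvers would like to know early how large the search tree will become. Methods for this task include random probing [13], weighted backtracking [12], extrapolation of the tree profile [5] and forecasts of subtree gaps [15]. Hendel, Anderson, Le Bodic and Pfetsch [10] combine several progress measures by Machine Learning. They evaluate an estimate $\hat N$ of the tree size $N$ by the geometric mean of the *normalized ratio* $\max\{\hat N/N,N/\hat N\}$, and their best method reaches 2.83 in the early stage of the search. This raises a question that experiments cannot settle. Would better features and more training data drive this number to 1, or is part of the error unavoidable?

The known lower bounds concern the worst case. A factor 2 is impossible unless $\mathcal P=\mathcal{NP}$ [10, Theorem 4]. Gläser and Pfetsch [9] rule out exponential factors, both for smallest trees and for rules such as most-infeasible branching. For random programs with a fixed number of constraints, Lueker [14] and Dyer and Frieze [8] bound the integrality gap. Dey, Dubey and Molinaro [7] and Borst et al. [3] prove polynomial upper bounds on the tree size. None of these results identifies the accuracy that is attainable on typical instances.

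In this article, we answer the question exactly for a family of random packing programs solved by best-bound search. The number of constraints is any constant. We call a branching rule *regular* if it runs in polynomial time and uses neither the search history nor the noise level of the profits (Definition 1). The main contributions are:

- a polynomial-time estimator that, given the optimal value, finds the tree size of any regular rule on this family within a factor $1+o(1)$ with high probability (Theorem 9);
- a proof that, if random subset sum is hard, the best geometric mean of the capped normalized ratio that is attainable in polynomial time without the optimal value tends to
$$\mathcal E^*:=\exp\int_0^\infty\min\{e^{-t},1-e^{-t}\}\,\frac{dt}{t}\approx2.633$$
on this family, for every regular rule (Theorem 12);
- an unconditional limit law for one constraint: for uniformly random weights, profits and capacity, the tree size is asymptotically an explicit multiple of $n\log n$ times an exponential random variable (Theorem 13).

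The lower bound covers polynomial-size models trained on any number of solved instances, and online methods that observe polynomially many nodes. The instances and the solver of [10] differ from ours, so we draw no conclusion from the proximity of 2.83 to $\mathcal E^*$.

The constant arises as follows. The tree size is an increasing function of the integrality gap, and this function can be computed by sampling. The gap is the first arrival of an approximate Poisson process, which no efficient algorithm can anticipate. The number $\log\mathcal E^*$ is the mean distance of the logarithm of an exponential variable from its median.

Section 2 introduces the model, and Section 3 derives the distribution of the gap. Section 4 presents the estimator. In Section 5, we show that the gap is unpredictable, from which Section 6 deduces the main result. Section 7 treats the knapsack problem.

## 2 Random Packing Programs and Estimation Accuracy

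### 2.1 Instances and Algorithm

Fix $m\ge1$. Let $A\in[0,1]^{m\times n}$ and $u\in[0,1]^n$ have independent uniform entries. Given $A$, let $b$ be uniform on the zonotope $A[0,1]^n$. For $m=1$, this means that the capacity is a uniform fraction of the total weight. For a *noise level* $\sigma\in(0,1]$, consider
$$\max\{c^\top x: Ax\le b,\ x\in\{0,1\}^n\},\qquad c:=\tfrac{1-\sigma}{m}A^\top\mathbb 1+\sigma u.\tag{P}$$
For $\sigma=1$, weights and profits are as in [7, 8, 14]. Small $\sigma$ gives correlated instances similar to those in [1, 4]. Logarithms are natural. Except in Section 7, we set
$$k:=n^{1/7},\qquad L:=\log^2n,\qquad\sigma:=n\,e^{-(k+U)/m},\tag{1}$$
where $U$ is uniform on $[0,L]$ and independent of $A,b,u$.

A point $x\in[0,1]^n$ is *tight* if $Ax=b$. Almost surely, every tight point has at least $m$ fractional coordinates, and distinct vertices of the Linear Programming (LP) relaxation have distinct objective values.

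We use best-bound B&B. The LP of a node is solved when the node is created. The algorithm selects an open node of largest LP value. It stops if the LP solution is integral, and otherwise branches on a fractional variable. Thus a node is branched on exactly if its LP value exceeds the optimal value of (P). Distinct nodes have distinct LP solutions, and these are vertices of the root relaxation. We denote the final number of nodes by $N$.

**Definition 1 (Regular Rule).** *A branching rule is* regular *if, at nodes with a tight LP solution, its choice is a polynomial-time computable function of $A$, $b$, $u$ and the variable fixings at the node.*

Examples are most-infeasible branching, fixed priorities, and learned policies that read $A,b,u$ and the current LP solution. Strong branching with a linear or product score is regular if children without tight points are scored as infeasible. Pseudocost rules are not regular in general. For $m=1$, all rules coincide and are regular.

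### 2.2 Accuracy Measure and Hardness Assumption

A computation is *efficient* if it is performed by randomized circuits of size polynomial in $n$. An *estimator* maps $(A,b,u,\sigma)$ to a number $\hat N$. Its accuracy is
$$\mathcal E(\hat N):=\exp\mathbb E\min\{|\log\hat N-\log N|,\,3L\}.$$
This is the geometric mean normalized ratio of [10], with single ratios capped at $n^{3\log n}$. A lower bound on $\mathcal E$ also holds without the cap.

Algorithms read the first $n^2$ binary digits of each number. Rounding affects the comparisons made below with exponentially small probability, so we argue with exact values. For any family $(w_j)$, we write $w(S):=\sum_{j\in S}w_j$.

**Assumption 2 (Subset Sum).** *Fix any integer $\rho\ge2$. Let $w_1,\dots,w_\nu$ be independent and uniform modulo $2^{\rho\nu}$, and let $\xi\subseteq[\nu]$ be uniform. Then polynomial-size circuits distinguish $(w,w(\xi))$ from $\nu+1$ uniform residues with advantage at most $\nu^{-\omega(1)}$.*

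Impagliazzo and Naor [11] prove that this holds if the map $(w,\xi)\mapsto(w,w(\xi))$ is one-way at these lengths. Cryptographic assumptions were also used in [16], to show that good solutions of random number partitioning are hard to find.

### 2.3 Reduced Costs and the Core

Let $x^*$ maximize $u^\top x$ over the tight points, and let $B$ be its set of $m$ fractional coordinates. We call $(A_B,u_B,x_B^*)$ the *root data*. They are known after solving one LP. **All probabilities and expectations are conditional on the root data**, and all results hold for almost every value of these data. Constants may depend on them and on $m$.

Writing $A_j$ for column $j$, define
$$\tau:=A_B^{-\top}u_B,\quad d_j:=u_j-\tau^\top A_j,\quad r_j:=n|d_j|,\quad\lambda:=\tfrac{1-\sigma}{m}\mathbb 1+\sigma\tau,\quad\varepsilon:=\sigma/n.$$
Since $c=A^\top\lambda+\sigma d$, the usual gap formula [3, 8] reads
$$\operatorname{loss}(x):=\frac{c^\top(x^*-x)}{\varepsilon}=\frac{\lambda^\top(b-Ax)}{\varepsilon}+\sum_jr_j|x_j-x_j^*|.\tag{2}$$
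For large $n$ we have $\lambda>0$, so $x^*$ solves the root LP. Let $g^*$ be the smallest loss of a feasible point of (P), that is, the scaled integrality gap.

Until the end of Section 3, we use only the following consequences of (1):
$$\log n\le k\le n^{1/7},\qquad\varepsilon^m=e^{-k-U},\qquad0\le U=O(\log^2k),\qquad0<\lambda_i=\Theta(1).\tag{3}$$
A quantity is *small* if it is at most $\exp(-\Omega(\sqrt{\log k}))$. It remains small when multiplied by a power of $\log k$. An event is *likely* if its complement has small probability.

For $j\notin B$, let $a_j:=(1-2x_j^*)A_j$ be the change of $Ax$ when $x_j^*$ is flipped. The *core* is $\mathcal C:=\{j\notin B:r_j\le k^3\}$. The polytope $Q:=\{z\in[0,1]^m:0\le\tau^\top z\le1\}$ has the columns of $A_B$ in its interior. Let $f$ be the uniform density on $Q\cup-Q$, and let $\Gamma$ be its covariance matrix.

**Proposition 3.** *Up to total variation distance $O(n^{-1/7})$, the instance can be generated as follows. Draw the pairs $(A_j,u_j)$, $j\notin B$, independently and uniformly. For each $j\in\mathcal C$, independently redraw $r_j$ uniformly from $[0,k^3]$ and $a_j$ from $f$. Set $b:=Ax^*$, where for $j\notin B$ we have $x_j^*=1$ if and only if $d_j>0$.*

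*Proof.* By LP duality, the zonotope is tiled by translates of the parallelepipeds $A_B[0,1]^m$, one for each $m$-set $B$. Hence $(B,x_B^*,A,u)$ has density $|\det A_B|/\operatorname{vol}(A[0,1]^n)$. Given the root data, the other columns therefore have density proportional to the reciprocal of
$$\operatorname{vol}(A[0,1]^n)=\sum_{|B'|=m}|\det A_{B'}|.$$
For independent columns, this sum has mean $\Theta(n^m)$, and one column changes it by $O(n^{m-1})$. By McDiarmid's inequality, it is within a factor $1\pm n^{-1/3}$ of its mean except with probability $\exp(-\Omega(n^{1/3}))$. It is always at least $|\det A_B|$. Passing to independent columns thus costs $O(n^{-1/3})$.

The pair $(A_j,d_j)$ is now uniform on the set where $A_j\in[0,1]^m$ and $0\le\tau^\top A_j+d_j\le1$. For $|d_j|\le k^3/n$, each section of this set differs from $Q$ by volume $O(k^3/n)$. Redrawing therefore costs $O(n(k^3/n)^2)=O(n^{-1/7})$. □

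We work with this description from now on. By Chernoff's bound, it is likely that
$$s\operatorname{vol}Q\le|\{j\in\mathcal C:r_j\le s\}|\le4s\operatorname{vol}Q\qquad\text{for all }s\in[\sqrt k,k^3].\tag{4}$$

## 3 Counting Near-Optimal Solutions

In this section we assume (4) and fix everything except the independent vectors $a_j$, $j\in\mathcal C$. The letter $S$ always denotes a subset of $\mathcal C$.

### 3.1 A Product Measure on the Core

For $\beta>0$, let $P_\beta(S):=e^{-\beta r(S)}/Z$, where $Z$ normalizes the measure. It includes each $j$ independently with probability $p_j:=1/(1+e^{\beta r_j})$. Put $\bar g:=\sum_jp_jr_j$.

The entropy of $P_\beta$ is $\log Z+\beta\bar g$. It is continuous in $\beta$, and by (4) it is $\Theta(1/\beta)$ for $\sqrt k\le1/\beta\le k^2$. We choose $\beta=\Theta(1/k)$ such that it equals $k$. Then (4) gives $\sum_jp_j(\beta r_j)^i=\Theta(k)$ for $i=0,\dots,3$, so $\bar g=\Theta(k^2)$. Moreover, $\Theta(k)$ indices satisfy $1\le\beta r_j\le8$. We split these into two halves $I_1$ and $I_2$.

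Define
$$M(g):=Ze^{\beta g}=e^{k+\beta(g-\bar g)},\qquad H(g):=\sum_S(g-r(S))_+^m.$$
A set with $r(S)\le g$ has $P_\beta(S)\ge1/M(g)$, so there are at most $M(g)$ such sets. We call $g$ *central* if $\beta|g-\bar g|\le\sqrt k$.

**Proposition 4.** *For central $g$, we have $H(g)=\Theta(k^{m-1/2}M(g))$, and every $S$ satisfies*
$$(g-r(S))_+^m\le O(\sqrt k)\,H(g)\,P_\beta(S).$$

*Proof.* With $\psi(s):=s_+^me^{-s}$, we have
$$(g-r(S))_+^m=\beta^{-m}M(g)\,P_\beta(S)\,\psi\big(\beta(g-r(S))\big).\tag{5}$$
Under $P_\beta$, the argument of $\psi$ has mean $O(\sqrt k)$ and variance $\Theta(k)$. The third absolute moments of its independent summands add up to $O(k)$. By the Berry–Esseen theorem, it lies in any unit interval with probability $O(k^{-1/2})$. For a large constant $C$, it lies in $[1,C]$ with probability $\Omega(k^{-1/2})$. The mean of $\psi$ is thus $\Theta(k^{-1/2})$, which proves the first claim. The second follows because $\psi$ is bounded. □

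Let $v:=\sum_jp_j(1-p_j)$. For a tuple $(S_1,\dots,S_q)$ of fixed length, put $e_i:=\mathbb 1_{S_i}-p$. We call the tuple *typical* if

1. each of the $2^q$ cells of its Venn diagram contains at least $\gamma_qk$ elements of $I_1$;
2. all $|\langle e_i,p\rangle|$ and $|\langle e_i,e_l\rangle-v\delta_{il}|$ are at most $k^{2/3}$.

For a suitable constant $\gamma_q>0$, Bernstein's inequality shows that $q$ independent samples from $P_\beta$ are atypical with probability $\exp(-\Omega(k^{1/3}))$.

### 3.2 Moments

Sums over a typical tuple are correlated only through $\mu:=\sum_jp_ja_j$, as we show next. By Hoeffding's inequality, the event
$$\mathcal A:=\{\|\mu\|\le\sqrt k\,(\log k)^{1/4}\}$$
is likely. Let $D$ be the density at the origin of the normal distribution with mean $\mu$ and covariance $v\Gamma$. Then $D=O(k^{-m/2})$, and $D\ge k^{-m/2-o(1)}$ on $\mathcal A$.

**Proposition 5.** *Let $(S_1,\dots,S_q)$ be typical. On $\mathcal A$, the conditional density of $(a(S_1),\dots,a(S_q))$ given $\mu$ is $D^q(1+O(k^{-1/4}))$, uniformly on bounded sets.*

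*Proof.* The characteristic function $\chi$ of $f$ satisfies $\chi(\omega)=1-\frac12\omega^\top\Gamma\omega+O(\|\omega\|^4)$. It is $O(1/\|\omega\|)$ by the divergence theorem, and $|\chi|<1$ away from 0. Hence $|\chi(\omega)|\le(1+\gamma\|\omega\|^2)^{-1/2}$ for some $\gamma>0$.

The vector $k^{-1/2}(\mu,a(S_1)-\mu,\dots,a(S_q)-\mu)$ has characteristic function $\prod_j\chi(\omega_j)$ at $\theta=(\theta_0,\dots,\theta_q)$, where
$$\sqrt k\,\omega_j=p_j\theta_0+\sum_ie_{ij}\theta_i=p_j\theta'+\sum_{i:\,j\in S_i}\theta_i,\qquad\theta':=\theta_0-\sum_{i\ge1}\theta_i.$$
For $\|\theta\|\le\log k$, condition 2 shows that this product is $1+O(k^{-1/3}\|\theta\|^2)$ times the characteristic function of independent centered normal vectors. Their covariances are $\|p\|^2\Gamma/k,\ v\Gamma/k,\dots,v\Gamma/k$.

For larger $\theta$, choose $i\ge1$ with largest $\|\theta_i\|$. If $\|\theta'\|\ge\|\theta_i\|$, consider the cell outside all sets. Otherwise, consider the cell inside $S_i$ only, and recall that $p_j\le\frac12$. In both cases, condition 1 gives $\Omega(k)$ indices with $\|\omega_j\|=\Omega(\|\theta\|/\sqrt k)$. The product is then at most $(1+\Omega(\|\theta\|^2/k))^{-\Omega(k)}$ in absolute value. Its integral over $\|\theta\|>\log k$ is $O(1/k)$.

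By Fourier inversion, the density is uniformly within $O(k^{-1/3})$ of the normal density. The same holds for $q=0$. At the points in question, the normal densities are at least $k^{-o(1)}$. Moving each $a(S_i)$ from a bounded value to 0 changes them by a factor $1+O(k^{-1/3})$. Dividing by the density of $\mu$ proves the claim. □

We write $(X)_q:=X(X-1)\cdots(X-q+1)$. The treatment of linearly dependent tuples below follows the factorial moment method for number partitioning [2].

**Proposition 6.** *Let $g$ be central. Let $W_S$ be subsets of a fixed ball in $\mathbb R^m$ whose volumes are proportional to $(g-r(S))_+^m$ and sum to $V$. Let $X$ count the nonempty $S$ with $a(S)\in W_S$, so that $(X)_q$ counts tuples of distinct such sets.*

1. *On $\mathcal A$, typical tuples contribute $(DV)^q(1+O(k^{-1/4}))$ to $\mathbb E[(X)_q\mid\mu]$.*
2. *Atypical tuples contribute at most $\exp(-\Omega(k^{1/3}))(V+V^q)$ to $\mathbb E(X)_q$.*

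*In particular, with $\bar V:=k^{-m/2}V$,*
$$\mathbb E\big[\mathbb 1_{\mathcal A}(X-DV)^2\big]=O(k^{-1/4}\bar V^2+\bar V).\tag{6}$$

*Proof.* Proposition 4 gives $\operatorname{vol}W_S\le O(\sqrt k)VP_\beta(S)$. Therefore
$$\sum_{(S_1,\dots,S_q)\text{ atypical}}\ \prod_i\operatorname{vol}W_{S_i}\le\exp(-\Omega(k^{1/3}))\,V^q.\tag{7}$$
Together with Proposition 5, this proves the first statement.

Now take an atypical tuple of distinct nonempty sets. Choose a subtuple, of length $q'$, whose incidence vectors form a basis of the span. We claim that the subtuple is atypical. This is clear if $q'=q$. If $q'<q$, its span contains a further nonzero 0/1 vector. That is impossible for a typical tuple: the cells inside one set force the coefficients to be 0 or 1, and the cell inside all sets forces their sum to be at most 1.

The $q'$ sums of the subtuple have a bounded joint density. To see this, condition on all vectors $a_j$ except $q'$ that give a nonsingular incidence submatrix. The span contains at most $2^{q'}$ vectors with 0/1 entries, so each subtuple arises from $O(1)$ tuples. The second statement follows from (7) for $q'=1,\dots,q$. The cases $q=1,2$ give (6). □

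### 3.3 The Distribution of the Gap

For $y\in\{0,1\}^B$, let $(S,y)$ denote the point obtained from $x^*$ by flipping $S$ and setting $x_B=y$. Its slack is $b_y-a(S)$, where $b_y:=A_B(x_B^*-y)$. The vectors $b_y$ are distinct and nonzero.

Let $g$ belong to the interval $\mathcal J:=\{g:\beta|g-\bar g|\le\log^3k\}$. Since $g<k^3$, every feasible point of loss below $g$ has the form $(S,y)$. By (2), the number $X(g)$ of these points is the count of Proposition 6 for
$$W_S:=\bigcup_y\{b_y-z:z\ge0,\ \lambda^\top z<\varepsilon(g-r(S))\}.\tag{8}$$
As $\varepsilon g\to0$, these $2^m$ simplices are disjoint and avoid the origin. We define
$$\Lambda(g):=DV=\frac{(2\varepsilon)^m}{m!\prod_i\lambda_i}\,D\,H(g).$$
This function is continuous and increasing. On $\mathcal A$, Proposition 4 yields
$$\log\Lambda(g)=\beta(g-\bar g)-U+O(\log k).\tag{9}$$
In particular, $V\ge\exp(-O(\log^3k))$. Let $T\in[0,1]$ be a function of $\mu$ that vanishes outside $\mathcal A$. For each fixed $q$, Proposition 6 implies
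$$\mathbb E\left[T\,\frac{(X(g))_q}{\Lambda(g)^q}\right]=\mathbb E\,T+O(k^{-1/8}).\tag{10}$$

**Proposition 7.** *Let $T\in[0,1]$ and $\hat g\in\mathcal J$ be functions of $\mu$, and let $t:=\Lambda(\hat g)$. For every fixed $\delta>0$, up to a small additive term,*
$$\left|\mathbb E\big[T\,(\mathbb 1\{g^*>\hat g\}-e^{-t})\big]\right|\le\delta\,\mathbb E\big[T\min\{t,1/t\}^{1/2}\big].\tag{11}$$
*If (10) holds for all efficient $T$ vanishing outside $\mathcal A$, then (11) holds for all efficient $T$ and $\hat g$.*

*Proof.* We may multiply $T$ by $\mathbb 1_{\mathcal A}$. First let $\hat g$ be constant and put $X:=X(\hat g)$. Almost surely, $g^*>\hat g$ if and only if $X=0$. We split $T$ according to whether $t\le\delta^{-2}$.

Suppose that $T$ is supported on $t\le\delta^{-2}$. Applying (10) to $T(\delta^2t)^i$ gives $\mathbb E[T(X)_i]=\mathbb E[Tt^i]+O(k^{-1/8})$. The Bonferroni inequalities and Taylor's theorem give
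$$\Big|\mathbb 1\{X=0\}-\sum_{i<q}\frac{(-1)^i(X)_i}{i!}\Big|\le\frac{(X)_q}{q!},\qquad\Big|e^{-t}-\sum_{i<q}\frac{(-t)^i}{i!}\Big|\le\frac{t^q}{q!}.$$
The left side of (11) is thus at most $2\,\mathbb E[Tt^q/q!]+O(k^{-1/8})$. This suffices when $q$ is large in terms of $\delta$.

Suppose that $T$ is supported on $t>\delta^{-2}$. We have $e^{-t}\le1/t$ and $\mathbb 1\{X=0\}\le(X/t-1)^2$. By (10),
$$\mathbb E[T(X/t-1)^2]=\mathbb E[T/t]+O(k^{-1/8}).$$
This suffices because $1/t\le\delta t^{-1/2}$.

For general $\hat g$, take a grid on $\mathcal J$ along which $H$ grows by factors of at most $1+k^{-1/20}$. It needs $O(k^{1/20}\log^3k)$ points. Round $\hat g$ down or up to the grid. For each grid point, apply the constant case to $T$ times the indicator that $\hat g$ is rounded to this point. The errors add up to a small quantity. The two roundings sandwich the event $g^*>\hat g$, and they change $t$ by a factor of at most $1+k^{-1/20}$.

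Every function to which we applied (10) is efficient if $T$ and $\hat g$ are. □

Taking $T=1$ and $\hat g=\Lambda^{-1}(t)$ for fixed $t$ shows that $\Lambda(g^*)$ converges in distribution to an exponential variable of mean 1.

## 4 Estimation with a Known Optimal Value

We return to the parameters (1) and fix a regular rule. Apply (9) and (11) at the two constant thresholds with $\beta(g-\bar g)=-L/2$ and $3L/2$. It is then likely that
$$-L/2\le\beta(g^*-\bar g)\le3L/2.\tag{12}$$
Consider the tree that the rule would build if no node were pruned by bound. Let $F(g)$ be the number of its nodes whose LP solution is tight and has loss below $g$.

**Proposition 8.** *It is likely that all of the following hold.*

1. *Every node that contains a tight point has a tight LP solution, and $F$ does not depend on $U$.*
2. *$\log F(g)=k+\beta(g-\bar g)+O(\log n)$ for all $g\in\mathcal J$.*
3. *$N=2F(g^*)(1+O(1/n))$.*

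*Proof.* A column outside $B$ lies within distance $n^{-m-1}$ of a given hyperplane with probability $O(n^{-m-1})$. With probability $1-O(1/n)$, all $m\times m$ submatrices of $A$ therefore have inverses of norm $n^{O(1)}$. We assume this.

*Statement 1.* Maximize $u^\top x$ over the tight points of a node. The optimum has $m$ fractional coordinates, and its dual vector $\tau'$ has norm $n^{O(1)}$. Hence $\frac{1-\sigma}{m}\mathbb 1+\sigma\tau'>0$. As in (2), this point solves the LP of the node for every $U$. Its loss and the choice of the rule do not depend on $U$ either. All ancestors of the node contain tight points, so the claim follows by induction on the depth.

*Statement 2.* For the upper bound we count vertices, as in [7]. A tight vertex of loss below $g$ is determined by its fractional index set, its integral values on $B$, and a flipped set $S$ with $r(S)<g$. Thus $F(g)\le(2n)^mM(g)$.

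By monotonicity, it suffices to prove the lower bound at $O(\log^3k)$ values of $g$, spaced $1/\beta$ apart. Let $C$ be a large constant, and let $W_S$ be the cube with center $b_0$ and side $n^{-C}(g-1-r(S))_+$. By Proposition 4 and (6), it is likely that at least $M(g)n^{-O(1)}$ points $x=(S,0)$ satisfy
$$r(S)<g-1,\qquad\|b-Ax\|\le n^{1-C}.$$
Follow each such point from the root to the first node that $F(g)$ does not count. There are at most $F(g)+1$ of these terminal nodes. By statement 1, none contains a tight point of loss below $g$.

Consider the vectors $(1-2x_j)A_j$, for the variables $j$ that are free at the terminal node of $x$. Suppose that their cone is $\mathbb R^m$. By Carathéodory's theorem, $b-Ax$ is a nonnegative combination of $m$ of them, with coefficients at most $n^{O(1)-C}$. Since $r_j=O(n)$, for large $C$ this gives a tight point of the node with loss at most $r(S)+1<g$, a contradiction.

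The vectors therefore lie in a closed half-space whose boundary contains the origin. Any $m$ of them are independent, so a slight tilt puts them in an open one. At most $2n^{m-1}$ sign patterns have this property [6]. Each terminal node thus receives at most $2n^{m-1}$ points, which proves the lower bound.

*Statement 3.* By (12) we may assume $g^*\in\mathcal J$. The nodes that are branched on are those counted by $F(g^*)$, and nodes whose solution is a non-tight vertex of loss below $g:=\max\mathcal J$.

Such a vertex has a set $B'$ of fewer than $m$ fractional coordinates. It is determined by $B'$, its tight rows, its integral values on $B$, and a flipped set $S$ disjoint from $B'$ with $r(S)<g$. Its slack is $O(\varepsilon g)$ by (2). Hence $a(S)$ lies within $O(\varepsilon g)$ of a bounded part of a hyperplane that does not depend on the columns in $S$. For $S\ne\emptyset$, this has probability $O(\varepsilon g)$.

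The expected number of these vertices is thus $O(n^m)(1+\varepsilon gM(g))\le e^{k-k/m+o(k)}$. Since $F(g^*)=e^{k+o(k)}$, Markov's inequality completes the proof. □

By (12) and Proposition 8, it is likely that $\log N\in[k-L,k+2L]$. Statement 2 also shows that the tree visits an inverse polynomial fraction of all tight vertices of loss below $g$, whatever the rule. Algorithm 1 exploits this. It samples a vertex first, and then checks whether the tree visits it.

**Algorithm 1: Tree size estimator**

```
Input: A, b, u, σ, a regular rule, and optionally the optimal value
 1  solve the root LP and compute the core, β and D;
 2  repeat n^C times
 3      draw an m-set B' ⊆ [n] and y ∈ {0,1}^B uniformly, and S from P_β;
 4      reject if S meets B' or y is nonzero on B ∩ B';
 5      let x agree with (S,y) outside B' and satisfy Ax = b;
 6      reject unless 0 < x_j < 1 for all j ∈ B';
 7      follow x from the root until the rule selects a variable in B';
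 8      reject unless x is the LP solution of the node reached;
 9      record loss(x) with weight 1/Pr(B',y,S);
10  F̂(g) ← n^(−C) · (total weight of the records with loss below g);
11  if the optimal value is given then ĝ ← g*
12  else find ĝ with Λ(ĝ) = (1 + O(1/n)) log 2;
13  return 2F̂(ĝ);
```

**Theorem 9.** *Consider (P) with the parameters (1), best-bound search and a regular rule. For a sufficiently large constant $C$, it is likely that $\hat F=(1+O(1/n))F$ throughout $\mathcal J$. In particular, given the optimal value, Algorithm 1 returns $(1+O(1/n))N$ in polynomial time, with probability $1-o(1)$.*

*Proof.* Each vertex counted by $F(g)$ arises from exactly one accepted triple, so $\hat F(g)$ is unbiased. Each weight that contributes to it is at most $(2n)^mM(g)\le n^{O(1)}F(g)$. Its variance is therefore at most $n^{O(1)-C}F(g)^2$.

On $\mathcal J$, the function $F$ passes $O(n\log^3k)$ powers of $1+1/n$. Apply Chebyshev's inequality to both one-sided limits at each passage, and at the ends of $\mathcal J$. Monotonicity of $F$ and $\hat F$ then gives the uniform bound. The last claim follows from (12) and Proposition 8. □

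Line 12 also takes polynomial time. The matrix $\Gamma$ is an integral over a polytope of fixed dimension. By (5), sampling from $P_\beta$ estimates $H$ with weights at most $O(\sqrt k)$ times their mean, and the preceding proof applies.

## 5 Hardness of Predicting the Gap

We now extend (10) to efficient tests $T$. The idea is that such a test cannot tell whether the solutions lie in the sets $W_S$ or in slightly shifted copies of them. Averaging over the shifts then replaces the number of solutions by $\Lambda$.

### 5.1 Shifts of a Subset Sum

Assumption 2 concerns modular sums, whereas a sum over the reals reveals its leading digits. A random linear map close to the identity bridges this difference.

**Proposition 10.** *Suppose that Assumption 2 holds. For every constant $C$ there is a constant $C'$ with the following property. Let $\tilde a_1,\dots,\tilde a_\nu$, with $\nu=\Theta(k)$, be independent and uniform on unit cubes in $\mathbb R^{m+1}$ whose corners are integral and of norm at most $n^C$. Let $\xi\subseteq[\nu]$ be uniform. Let $G(\tilde a,z)$ be the acceptance probability of an efficient test, and suppose that it is $e^{2k}$-Lipschitz in $z$. Then, for large $n$ and $\|h\|\le n^{-C'}$,*
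$$\big|\mathbb E\,G(\tilde a,\tilde a(\xi)+h)-\mathbb E\,G(\tilde a,\tilde a(\xi))\big|\le n^{-C}.$$

*Proof.* Choose a constant integer multiple $\ell$ of $\nu$ with $2^{-\ell}\le e^{-3k}$, and take a subset sum challenge modulo $2^{(m+1)\ell}$. The map
$$w\mapsto(w/2^{\ell},w/2^{2\ell},\dots,w/2^{(m+1)\ell})\bmod1$$
is a homomorphism. It has exactly one image point in each dyadic cube of side $2^{-\ell}$. Replace each residue by a uniform point of the cube that contains its image, and add the prescribed corners to the first $\nu$ points.

This produces $\tilde a$ with the correct distribution, and a further point $z$. If the challenge is uniform, $z$ is uniform on the unit cube and independent of $\tilde a$. Otherwise, $z\equiv\tilde a(\xi)+O(ke^{-3k})$ modulo 1.

After multiplying $G$ by a Lipschitz cutoff, we may assume that it vanishes for $\|z\|>n^{C+2}$. Put $\Delta(\tilde a,z):=G(\tilde a,z+h)-G(\tilde a,z)$. Let $\Phi$ be the identity matrix plus a matrix with independent uniform entries in $[-\zeta,\zeta]$, where $\zeta$ is chosen below. Consider
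$$Y:=\sum_{\omega\in\mathbb Z^{m+1}}\Delta\big(\Phi\tilde a,\Phi(z+\omega)\big).$$
Only $K=n^{O(1)}$ values of $\omega$ can contribute. By sampling $\omega$, we see that $Y/K$ is a difference of acceptance probabilities of efficient tests.

For a uniform challenge, the mean over $z$ is $\int\Delta(\Phi\tilde a,\Phi z)\,dz=0$. By Assumption 2, $|\mathbb EY|=n^{-\omega(1)}$ for a subset sum challenge. In that case, the Lipschitz bound gives
$$\mathbb EY=\sum_\omega\mathbb E\,\Delta\big(\Phi\tilde a,(\Phi\tilde a)(\xi)+\Phi\omega\big)+O(Kke^{-k}),$$
where $O(K)$ terms contribute.

For fixed $\Phi$, the distributions of $\Phi\tilde a$ and $\tilde a$ have total variation distance $O(kn^C\zeta)$. We replace $\Phi\tilde a$ by $\tilde a$ in every term. The term $\omega=0$ becomes the quantity to be bounded.

For $\omega\ne0$, the coordinates of $\Phi\omega$ are independent. Each contains an independent summand that is uniform on an interval of length at least $2\zeta$. A shift by $h$ changes their distribution by $O(\|h\|/\zeta)$, which bounds the term. Altogether,
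$$|\mathbb E\,\Delta(\tilde a,\tilde a(\xi))|\le n^{-\omega(1)}+O\big(Kkn^C\zeta+K\|h\|/\zeta\big).$$
Choose $\zeta$ as a sufficiently high power of $1/n$, and then choose $C'$. □

### 5.2 Moments Against Efficient Tests

As in Section 3, everything except $a=(a_j)_{j\in\mathcal C}$ is fixed. The fixed data can be built into a circuit, so an efficient function of the instance is an efficient function of $a$. Since Assumption 2 concerns circuits, the bounds below are uniform in these data.

**Proposition 11.** *Under Assumption 2, equation (10) holds for every $g\in\mathcal J$ and every efficient $T\in[0,1]$ that vanishes outside $\mathcal A$. Consequently, (11) holds for efficient $T$ and $\hat g$.*

*Proof.* Let $\mathcal S$ be the set of $q$-tuples in which each $S_i$ has an element of $I_1$ that lies in no other set of the tuple. Call the least such element the *pivot* $j_i$. Every typical tuple belongs to $\mathcal S$. With the sets (8) and $\Lambda:=\Lambda(g)$, define
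$$\Psi(h_1,\dots,h_q):=\mathbb E\Big[T\Lambda^{-q}\sum_{\mathcal S}\prod_i\mathbb 1\{a(S_i)\in W_{S_i}+h_i\}\Big].$$
By Proposition 6, $\Psi(0)$ differs from the left side of (10) by $\exp(-\Omega(k^{1/3}))$.

*Step 1: there is $\eta=n^{-O(1)}$ such that $\Psi(h)=\Psi(0)+O(1/n)$ whenever all $\|h_i\|_\infty\le\eta$.*

We integrate out the pivots by substituting $a_{j_i}=z_i+h_i-a(S_i\setminus\{j_i\})$. No pivot occurs on the right side. This gives
$$\Psi(h)=\mathbb E\Big[\mathbb 1_{\mathcal S}\int TD^{-q}\prod_if(a_{j_i})\,\pi_{r(S_i)}(z_i)\,dz\Big],\qquad\pi_{r(S)}:=\frac{\mathbb 1_{W_S}}{VP_\beta(S)}.\tag{13}$$
The expectation is over independent $S_i\sim P_\beta$ and the non-pivot vectors.

The function $\pi_r$ depends on $S$ only through $r=r(S)$. It has height $e^{-\beta(g-r)}M(g)/V$ on $2^m$ simplices with sides $\Theta(\varepsilon(g-r)_+)$, and $M(g)/V=O(\varepsilon^{-m})$ by Proposition 4. Hence its $L^1$ norm is polynomially bounded. In this norm, it is $n^{O(1)}$-Lipschitz in $r$ and $n^{O(1)}\varepsilon^{-1}$-Lipschitz under translations.

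We change one shift at a time, say $h_1$. Generate $S_1\cap I_2$ in two stages. First put each $j\in I_2$ into a set $I$ with probability $2p_j$, and then take a uniform subset $\xi\subseteq I$. Except with probability $e^{-\Omega(k)}$, we have $|I|=\Theta(k)$. Fix $I$, the sets $S_1\setminus I_2,S_2,\dots,S_q$, and the non-pivot vectors outside $I$. This also fixes the pivots and membership in $\mathcal S$.

The integral in (13) is now a function of $(a_j)_{j\in I}$, of $a(\xi)-h_1$ and of $r(\xi)$. After division by a polynomial bound, it is the acceptance probability of an efficient test. Taking $a_{j_1}$ as integration variable shows that the second argument only translates $\pi$. The integral is therefore $n^{O(1)}\varepsilon^{-1}$-Lipschitz in the second argument and $n^{O(1)}$-Lipschitz in the third. Both constants are $o(e^{2k})$.

Let $R$ be a large power of $n$, and partition $\mathbb R^m$ into cubes of side $1/R$. With probability $1-O(k/R)$, each $a_j$, $j\in I$, lies in a cube on which $f$ is constant. Condition on these cubes and set
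$$\tilde a_j:=\big(Ra_j,\ \lfloor Rr_j\rfloor+\upsilon_j\big),$$
with independent uniform $\upsilon_j\in[0,1]$. Then $\tilde a(\xi)/R$ gives $a(\xi)$ exactly, and $r(\xi)$ up to $O(k/R)$. We choose $R$ so that the discarded event and this rounding change (13) by $O(1/n)$. Proposition 10, applied to the shift $(-Rh_1,0)$, completes the step.

*Step 2: averaging over the shifts.*

Let the $h_i$ be independent and uniform on $[-\eta,\eta]^m$. Put $\varphi_S(z):=\Pr(z\in W_S+h_1)$ and $\bar X:=\sum_S\varphi_S(a(S))$. The function $\varphi_S$ has integral $\operatorname{vol}W_S$ and is bounded by $\eta^{-m}\operatorname{vol}W_S$.

By (7), the atypical tuples, which include those with repeated sets, always contribute at most $\exp(-\Omega(k^{1/3}))V^q$ to $\bar X^q$. Thus
$$\mathbb E\,\Psi(h)=\mathbb E[T\bar X^q/\Lambda^q]+O(1/n).$$
By Proposition 5, we also have $\mathbb E[\bar X^q\mid\mu]=\Lambda^q(1+O(k^{-1/4}))$ on $\mathcal A$. Using this for $q$ and $2q$ gives
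$$\mathbb E\big[\mathbb 1_{\mathcal A}(\bar X^q/\Lambda^q-1)^2\big]=O(k^{-1/4}).$$
The Cauchy–Schwarz inequality yields $\mathbb E\,\Psi(h)=\mathbb E\,T+O(k^{-1/8})$. Together with Step 1, this proves (10). □

## 6 The Best Attainable Accuracy

Proposition 8 determines $F$ only up to a polynomial factor, and its local behavior may depend on the rule. The exact constant nevertheless follows, because $\log F$ grows with average slope 1 in $\log\Lambda$. The random noise level supplies the averaging.

**Theorem 12.** *Consider (P) with any fixed $m$ and the parameters (1), solved by best-bound search with a regular rule. Suppose that Assumption 2 holds.*

1. *Every efficient estimator satisfies $\liminf_{n\to\infty}\mathcal E(\hat N)\ge\mathcal E^*$.*
2. *Algorithm 1, run without the optimal value, satisfies $\lim_{n\to\infty}\mathcal E(\hat N)=\mathcal E^*$.*

*Proof.* Let $\hat N$ be efficient, and let $\hat F$ be the function computed by Algorithm 1. For $s\in[k-L,k+2L]$, define
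$$T_s:=\mathbb 1\{\hat N>e^s\},\qquad g_s:=\sup\{g\in\mathcal J:2\hat F(g)\le e^s\},\qquad t_s:=\Lambda(g_s).$$
If the set is empty, put $g_s:=\min\mathcal J$. Both $T_s$ and $g_s$ are efficient. By Proposition 8 and Theorem 9, the following hold on a likely event:

- $\log N=\log(2\hat F(g^*))+O(1/n)$, and $g^*\in\mathcal J$;
- for $g\in\mathcal J$, we have $2\hat F(g)>e^s$ if and only if $g>g_s$, since $\hat F$ is nondecreasing and left-continuous;
- $g_s$ does not depend on $U$, and $\beta(g_s-\bar g)=s-k+O(\log n)$.

The distance between two reals is the measure of the set of thresholds that separate them. Events of small probability contribute $o(1)$ to the capped error. Hence
$$\log\mathcal E(\hat N)\ge\int_{k-L}^{k+2L}\mathbb E\,\big|\mathbb 1\{g^*>g_s\}-T_s\big|\,ds-o(1).\tag{14}$$
Equality holds up to $o(1)$ if $\log\hat N\in[k-L,k+2L]$ is likely.

Condition on $U$ and the other data fixed in Section 5, and apply Proposition 11 to $T_s$ and $1-T_s$. The integrand in (14) equals
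$$\mathbb E\big[T_s(1-e^{-t_s})+(1-T_s)e^{-t_s}\big],\tag{15}$$
up to $\delta\,\mathbb E\min\{t_s,1/t_s\}^{1/2}$ and a small term. The expression in brackets is at least $\min\{e^{-t_s},1-e^{-t_s}\}$, with equality if $T_s=\mathbb 1\{t_s<\log2\}$.

For Algorithm 1, it is likely that $T_s=\mathbb 1\{t_s<\Lambda(\hat g)\}$ with $\Lambda(\hat g)=(1+O(1/n))\log2$. It therefore attains this minimum up to $O(1/n)$. By (9) and Proposition 8, its output likely satisfies $\log\hat N=k+U+O(\log n)$, so it also attains equality in (14).

It remains to integrate over $s$. Since $\varepsilon^m=e^{-k-U}$ and $\lambda_i=1/m+O(\sigma)$, equation (9) and the third property above give
$$\log t_s=\alpha_s-U+O(\sigma),\qquad\alpha_s=s-k+O(\log n),$$
where $\alpha_s$ does not depend on $U$. Let $\phi(t)$ be either $\min\{e^{-t},1-e^{-t}\}$ or $\min\{t,1/t\}^{1/2}$, and put $\kappa(\phi):=\int_0^\infty\phi(t)\,dt/t$. Both functions are Lipschitz in $\log t$ and at most $e^{-|\log t|/2}$. For a large constant $C$, the integral $\int_0^L\phi(e^{\alpha_s-U})\,dU$ is therefore

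- $\kappa(\phi)+O(1/n)$ if $C\log n\le s-k\le L-C\log n$;
- $O(1/n)$ if $s-k\le-C\log n$ or $s-k\ge L+C\log n$;
- at most $\kappa(\phi)$ for the remaining $s$, which have measure $O(\log n)=o(L)$.

As $U$ has density $1/L$, we obtain
$$\int_{k-L}^{k+2L}\mathbb E\,\phi(t_s)\,ds=\kappa(\phi)+o(1).$$
The value $\kappa(\phi)$ is $\log\mathcal E^*$ for the first function and 4 for the second. By (14) and (15), every efficient estimator has $\log\mathcal E(\hat N)\ge\log\mathcal E^*-4\delta-o(1)$. Algorithm 1 has $\log\mathcal E(\hat N)\le\log\mathcal E^*+4\delta+o(1)$. Let $\delta\to0$. □

**Remarks.** Some hardness assumption is necessary. If $\mathcal P=\mathcal{NP}$, the optimal value can be computed efficiently, and Theorem 9 gives $\mathcal E\to1$.

The reduction calls the estimator polynomially often, and its subset sum instances have $\Theta(k)$ items of $O(k)$ bits, with constants independent of $q$. Suppose that Assumption 2 holds for circuits of size $2^{\gamma\nu}$, for some $\gamma=\gamma(\rho)>0$. The same proof then gives statement 1 for estimators of size $e^{\gamma'k}$, for some $\gamma'>0$. Since $N=e^{k+o(k)}$ with high probability, an online method then cannot improve on $\mathcal E^*$ even after observing a fixed positive power of the final number of nodes.

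## 7 A Limit Law for the Knapsack Problem

For one constraint, the exponential variable appears directly in the tree size. No averaging over $\sigma$ and no hardness assumption are needed.

**Theorem 13.** *Consider (P) with $m=1$, solved by best-bound search. Let $\sigma=\sigma_n\in(0,1]$ be deterministic with $\log(1/\sigma)\le n^{o(1)}$, and put*
$$N_0:=\lambda\min\{1,\tau^{-2}\}\,\frac{n\log n}{\sigma}.$$
*Then $N/(2N_0)$ converges in distribution to an exponential variable of mean 1. For $\sigma=1$, we have $N_0=\min\{\tau,1/\tau\}\,n\log n$, where $\tau$ is the profit-to-weight ratio of the fractional item at the root.*

*Proof.* Put $k:=\log(n/\sigma)$ and $U:=0$. As $\tau>0$, the conditions (3) hold, and $\log k=o(\log n)$. Note that $N_0=\Theta(\varepsilon^{-1}\log n)$.

Every fractional vertex is tight and has one fractional coordinate $j$. Let $Y_j(g)$ count those with loss below $g$. Call $j$ *far* if $r_j\ge k^7$. We first take a threshold $g$, independent of the core vectors, for which $\varepsilon k^{-1/2}H(g)$ equals a given positive constant. It lies in $\mathcal J$ by Proposition 4.

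*Far items.* For far $j$, the number $Y_j(g)$ is the count of Proposition 6 for
$$W_S=\bigcup_{y\in\{0,1\}}\{b_y-\theta a_j:0<\theta r_j<g-r(S)\}.$$
Here $DV=\Lambda(g)\rho_j$, where $\rho_j:=\lambda A_j/(\sigma|d_j|)$. By (6),
$$\mathbb E\big[\mathbb 1_{\mathcal A}\,|Y_j(g)-\Lambda(g)\rho_j|\big]=O(k^{-1/8}\rho_j+\sqrt{\rho_j}).$$
Since $Q=[0,\min\{1,1/\tau\}]$, the variable $\mathbb 1\{j\text{ far}\}A_j/|d_j|$ has mean $\min\{1,\tau^{-2}\}\log(n/k^7)+O(1)$ and variance $O(n/k^7)$. Thus $\sum_{j\text{ far}}\rho_j=(1+o(1))N_0$ in probability. By the Cauchy–Schwarz inequality, $\sum_{j\text{ far}}\sqrt{\rho_j}=O(\sqrt{nN_0})=o(N_0)$. Hence, in probability,
$$\sum_{j\text{ far}}Y_j(g)=(\Lambda(g)+o(1))N_0.\tag{16}$$

*Other items.* For $j\in B$, Proposition 4 gives $Y_j(g)\le M(g)=O(1/\varepsilon)$. For $j\notin B$, a vertex with flipped set $S\not\ni j$ requires $a(S)$ to lie in a set of length at most $2(g-r(S))_+/r_j$. The density of $a(S)$ is bounded for $S\ne\emptyset$. It is $O(k^{-1/2})$ for typical $S$, by the bound on $\chi$ in the proof of Proposition 5. With (7), we get
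$$\mathbb E\,Y_j(g)=O\big(1+1/(\varepsilon r_j)\big).$$
In probability, there are $O(k^7)$ items outside $B$ that are not far, and the sum of their $1/r_j$ is $O(\log k)$. All items that are not far thus contribute $O(k^7+\varepsilon^{-1}\log k)=o(N_0)$ vertices, in probability.

*Far vertices are visited.* With probability $1-O(1/k)$, all $i\in\mathcal C\cup B$ have $A_i\ge2k^{-4}$. Let $x$ be a vertex with far fractional coordinate $j$ and loss below $\min\{g,g^*\}$. Every node that contains $x$ is branched on, so one of them branches on $j$. Let $x'$ be its LP solution, and put $\tau':=u_j/A_j$. The gap formula at this node gives
$$g>\operatorname{loss}(x)-\operatorname{loss}(x')=n\sum_i|u_i-\tau'A_i|\,|x_i-x_i'|.$$
Both points agree with $x^*$ outside $\mathcal C\cup B\cup\{j\}$. Since $|\tau'-\tau|\ge|d_j|$, each $i\in\mathcal C\cup B$ satisfies
$$n|u_i-\tau'A_i|\ge r_jA_i-r_i\ge k^3>g.$$
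So $x$ and $x'$ agree outside $j$. Both are tight, hence $x=x'$.

*Conclusion.* By Proposition 7, $\Lambda(g^*)$ is asymptotically exponential. The factor $\sqrt kD$ is bounded away from 0 and $\infty$ in probability, so the same holds for $\varepsilon k^{-1/2}H(g^*)$. With probability arbitrarily close to 1, we can therefore enclose $g^*$ between consecutive members $g^-\le g^+$ of a fixed finite family of thresholds as above, with $H(g^+)/H(g^-)$ arbitrarily close to 1. Then
$$\sum_{j\text{ far}}Y_j(g^-)\le\frac{N-1}{2}\le\sum_jY_j(g^+).$$
By (16) and the bound for the other items, $N/(2N_0)-\Lambda(g^*)\to0$ in probability. □

The median estimate $2N_0\log2$ needs only the root LP. It is within a factor $\rho\ge1$ of $N$ with limiting probability $2^{-1/\rho}-2^{-\rho}$. This is 45.7%, 66.9% and 77.8% for $\rho=2,3,4$.

## 8 Conclusion and Outlook

In this paper, we separated the task of estimating a best-bound tree on correlated random packing programs into two parts. The growth of the tree as a function of the dual bound can be computed almost exactly, for every regular rule. The bound at which the search ends is unpredictable if subset sum is hard. Under this assumption, the remaining error has a capped geometric mean that tends to $\mathcal E^*\approx2.633$, which no efficient choice of features or training method can reduce.

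Several questions remain open. For $m\ge2$, our analysis does not cover pseudocost rules, because one descent no longer decides whether a vertex is visited. It also omits cuts, presolving and other node selection rules. Theorem 12 averages over the noise level, and we do not know whether an analogue of Theorem 13 holds for $m\ge2$ under standard rules. Finally, Theorem 9 suggests testing estimators that sample LP vertices rather than paths once a good incumbent is available.
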